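# PlateauClip: Limits of Window-Based Unlearning for Clipped SGD on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The certificate of LMCleaner uses contraction to truncate a deleted batch's influence, and gradient clipping to bound that influence publicly. We determine how far these two ingredients can be combined. A clipping rule is any bounded measurable map of the gradient that fixes small gradients. We consider worst-case sequences of smooth, strongly convex losses on $\mathbb R^p$, $p\ge2$, with condition number $\kappa>1$. A request arrives $n$ steps after the deleted batch, for large $n$. The unlearner sees the whole parameter log and at most the first $n/2$ subsequent batches.

Over rotation-equivariant rules, the minimax unlearning error has order

$$n^{\alpha},\qquad \alpha=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

An explicit rule tuned to $n$, PlateauClip, attains this rate without any correction step. For $\kappa\ge19$, the same exponent is optimal among all rules as $p\to\infty$. In each dimension, some rule keeps the error bounded if and only if $\kappa\le(\sqrt p+1)/(\sqrt p-1)$. Above this threshold, every rule has polynomially growing error.

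## 1. Introduction

Online unlearning removes a batch while training is still running. LMCleaner (Xu et al., 2026) propagates the deleted update through the next $K$ steps and masks the remainder with Gaussian noise. Strong convexity gives SGD a contraction factor $\gamma<1$, and clipping bounds each update by a public constant $G$. For quadratic losses, the noise is calibrated to the error bound $2\gamma^KG$.

The contraction is proved for unclipped steps, and clipping is known to destroy it. The natural repair is to clip differently. This paper asks how much any such repair can achieve.

There are three difficulties. 1) Expansion in one step does not imply long-run growth. A rule may expand only at small scales, or be non-expansive in another norm. 2) A rule may be discontinuous, asymmetric, and tuned to the horizon. 3) Large influence need not imply large unlearning error, since the log might reveal the influence.

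The contributions are as follows.

- **A sharp rate.** We construct a rule whose worst-case influence after $n$ steps is $O(Gn^\alpha)$, and prove a matching lower bound for rotation-equivariant rules. For $\kappa\ge19$, arbitrary rules cannot improve the exponent as $p\to\infty$.
- **A sharp threshold.** Bounded influence is possible exactly when $\kappa\le(\sqrt p+1)/(\sqrt p-1)$. The proof rests on a Liouville theorem for maps whose linear functionals are all monotone along cones.
- **Lower bounds for unlearning.** The bounds transfer to the error and the certification noise of every method with window $K\le n/2$.

## 2. Related Work

**Unlearning and stability.** Certified removal is due to Guo et al. (2020). Hara et al. (2019) propagate influence along the SGD trajectory, and Qiao et al. (2025) and Xu et al. (2026) use this for deletion. Non-expansiveness of convex gradient steps underlies algorithmic stability (Hardt et al., 2016) and privacy amplification by iteration (Feldman et al., 2018).

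**Clipping.** Song et al. (2021) show that clipping preserves convex structure for generalized linear models, but can destroy it for softmax regression. Asi et al. (2024, Appendix B) give a contractive step that expands after clipping. Kong and Ribero (2024) bound the expansion of a clipped convex step by $\sqrt2$. Boudou et al. (2026) study how non-affine aggregation, including clipping, conflicts with the guarantees of convex learning. They recover stability for a coordinate-wise rule on separable losses.

The failure of contraction is therefore not our contribution. To our knowledge, the optimal growth over clipping rules, the sublinear upper bound, and the threshold are new.

**Geometric tools.** The constant $\alpha$ corresponds to Strang's (1962) criterion for positivity of a symmetrized matrix product. Kovalev (2007) proves that nonconstant $\delta$-monotone maps are quasisymmetric, hence unbounded. In that setting, each functional $a$ is monotone along a cone with axis $a$. Here the axis may depend arbitrarily on $a$, which produces the dimension-dependent threshold. We also use Milman's random-subspace method and the random-sign argument for margin shattering (Bartlett and Shawe-Taylor, 1999).

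## 3. Preliminaries and Problem Definition

### 3.1. Preliminaries

Fix $p\ge2$, $0<\nu<L$, a step size $0<\eta\le1/L$, and a threshold $C>0$. Put $\kappa=L/\nu$ and $G=\eta C$. Norms are Euclidean, and $\hat x=x/\|x\|$. Constants $c_\kappa,A_\kappa>0$ depend only on $\kappa$ and may change between occurrences.

**Definition 3.1 (Clipping rule).** A *rule* is a bounded Borel map $\psi:\mathbb R^p\to\mathbb R^p$ with $\psi(g)=g$ for $\|g\|\le C$. It is *isotropic* (rotation-equivariant) if it commutes with all orthogonal maps, that is, $\psi(g)=h(\|g\|)\hat g$ for a scalar profile $h$.

An *instance* consists of a starting point and $C^2$ batch losses $f_0,\dots,f_n$ with $\nu I\preceq\nabla^2f_t\preceq LI$. Training follows

$$\theta^{[t+1]}=\theta^{[t]}-\eta\,\psi\big(\nabla f_t(\theta^{[t]})\big).$$

The counterfactual run $\theta_-$ skips $f_0$. The *deviation at age $t$* is $\mu_t=\theta^{[t+1]}-\theta_-^{[t+1]}$. All lower bounds below use quadratic losses, which satisfy Assumptions C.2–C.3 of Xu et al.

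### 3.2. Certified Unlearning

Following Xu et al., a method is *$(\varepsilon,\delta)$-certified with public covariance $\Sigma$* if, on every instance, its output is $(\varepsilon,\delta)$-indistinguishable from $\theta_-^{[n+1]}+\mathcal N(0,\Sigma)$.

### 3.3. Problem Definition

A *$K$-window method* receives the entire log $\theta^{[0]},\dots,\theta^{[n+1]}$ and the complete losses $f_0,\dots,f_K$. It may use randomness and unlimited computation. Algorithm 1 of Xu et al. is an example. Define the worst-case influence and the minimax error by

$$\Delta_n(\psi)=\sup_{\text{instances}}\|\mu_n\|,\qquad 
\mathcal E_{n,K}(\psi)=\inf_{\text{methods}}\ \sup_{\text{instances}}\mathbb E\big\|\text{output}-\theta_-^{[n+1]}\big\|.$$

The problem is to minimize these quantities over $\psi$. Norm clipping gives the elementary bound $\Delta_n\le(2n+1)G$.

## 4. Design of PlateauClip

**Key Insight.** A flat profile pushes runs apart, while a profile growing like $r^\alpha$ need not. A flat stretch is harmless once the runs are far enough apart that their gradients cannot both lie in it. We can therefore postpone the power law with a long plateau. We cap it where the remaining expansion factor is $1+1/n$.

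For horizon $n$, put

$$N=n^\alpha,\qquad M=\eta LCN,\qquad h_0(r)=\Big(\frac1r+\frac{(M/r)^\alpha}{C}\Big)^{-1}.$$

**PlateauClip** is the isotropic rule with profile

$$h_*(r)=\max\big\{\min(r,C),\ \min(h_0(r),CN)\big\}.\tag{1}$$

Its step length lies between those of norm-clipped and unclipped SGD, and is at most $Gn^\alpha$. A deletion request is answered by adding Gaussian noise to the current parameters.

## 5. Theoretical Analysis

Proofs appear in Appendices A–D. The phrase "sufficiently large $n$" always refers to a threshold independent of $\psi$, so the lower bounds cover rules tuned to $n$.

### 5.1. Approximation Error Bounds

The first theorem reduces unlearning error to influence. Write

$$D_n(\psi)=\min\{\Delta_{\lceil n/2\rceil}(\psi),\,nG\}.$$

**Theorem 5.1 (Error and influence).** For every rule, every $n\ge2/(\eta L)$, and every $K\le n/2$,

$$c_\kappa G\le c_\kappa D_n(\psi)\le\mathcal E_{n,K}(\psi)\le\Delta_n(\psi).$$

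**Theorem 5.2 (Isotropic rules).** For sufficiently large $n$, PlateauClip satisfies $\Delta_n\le A_\kappa Gn^\alpha$, and every isotropic rule satisfies $\Delta_n\ge c_\kappa Gn^\alpha$. An isotropic rule held fixed as $n\to\infty$ has $\Delta_n=\Theta(n)$.

**Theorem 5.3 (Arbitrary rules in high dimension).** Let $\kappa\ge19$ and $0<b<\alpha$. There is $p_0(\kappa,b)$ such that, for each $p\ge p_0$ and sufficiently large $n$, every rule satisfies $\Delta_n\ge Gn^b$.

**Theorem 5.4 (Threshold for bounded influence).** Let $\kappa_p=(\sqrt p+1)/(\sqrt p-1)$.

1. If $\kappa\le\kappa_p$, clipping each coordinate to $[-C,C]$ gives $\Delta_n\le\sqrt p\,G$ for all $n$.
2. If $\kappa>\kappa_p$, there is $b>0$ such that, for sufficiently large $n$, every rule satisfies $\Delta_n\ge Gn^b$.

### 5.2. Certified Unlearning

**Corollary 5.5 (Necessary noise).** Under the conditions of Theorem 5.1, suppose a $K$-window method is $(\varepsilon,\delta)$-certified with covariance $\Sigma$ and $\delta\le1/4$. Then

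$$\sqrt{u^\top\Sigma u}\ \ge\ c_\kappa D_n(\psi)/\sqrt{1+\varepsilon}$$

for some unit vector $u$. If $\psi$ is isotropic, this holds for every unit $u$.

Conversely, for $\varepsilon<1$, isotropic noise with standard deviation $\Delta_n\sqrt{2\ln(1.25/\delta)}/\varepsilon$ certifies the uncorrected parameters (Dwork and Roth, 2014).

Theorem 5.1 of Xu et al. concerns unclipped SGD and is unaffected. However, the age-independent calibration used in their Theorem 5.2 is invalid for norm-clipped training on worst-case data. No public subspace repairs it, since the required noise grows in every direction.

## 6. Comparison of Rules

Table 1 combines the theorems. The exponent $\alpha$ is about $0.39$, $0.67$, and $0.96$ at $\kappa=19$, $100$, and $10^4$. For $p=10^9$, the threshold $\kappa_p$ is about $1.00006$.

*Table 1. Minimax error for $K\le n/2$ and large $n$.*

| Rule | Condition | $\mathcal E_{n,K}$ |
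|---|---|---|
| Fixed isotropic, such as norm clipping | $\kappa>1$ | $\Theta(n)$ |
| Best isotropic | $\kappa>1$ | $\Theta_\kappa(Gn^\alpha)$ |
| Best overall | $\kappa\ge19$, $b<\alpha$, $p\ge p_0(\kappa,b)$ | $\Omega(Gn^b)$ and $O(Gn^\alpha)$ |
| Best overall | $\kappa>\kappa_p$ | $Gn^{\Omega(1)}$ |
| Best overall | $1<\kappa\le\kappa_p$ | between $c_\kappa G$ and $\sqrt p\,G$ |

## 7. Conclusion

For worst-case strongly convex losses, no clipping rule gives window-based unlearning an exponentially small residual. Redesigning the rule reduces the error from order $n$ to order $n^\alpha$. This is optimal for isotropic rules, and the exponent is optimal for all rules when $\kappa\ge19$ and $p\to\infty$.

## References

- Asi, Liu, Tian (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789.
- Bartlett, Shawe-Taylor (1999). Generalization performance of support vector machines and other pattern classifiers. *Advances in Kernel Methods*.
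- Boudou, Le Bars, Gupta, Bellet (2026). Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Feldman, Mironov, Talwar, Thakurta (2018). Privacy amplification by iteration. *FOCS*.
- Gromov, Milman (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- Guo, Goldstein, Hannun, van der Maaten (2020). Certified data removal from machine learning models. *ICML*.
- Hara, Nitanda, Maehara (2019). Data cleansing for models trained with SGD. *NeurIPS*.
- Hardt, Recht, Singer (2016). Train faster, generalize better. *ICML*.
- Kong, Ribero (2024). Privacy of the last iterate in cyclically-traversed DP-SGD on nonconvex composite losses. arXiv:2407.05237.
- Kovalev (2007). Quasiconformal geometry of monotone mappings. *J. London Math. Soc.*
- Qiao et al. (2025). Hessian-free online certified unlearning. *ICLR*.
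- Schoenberg (1942). Positive definite functions on spheres. *Duke Math. J.*
- Song, Steinke, Thakkar, Thakurta (2021). Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783.
- Strang (1962). Eigenvalues of Jordan products. *Amer. Math. Monthly*.
- Xu et al. (2026). LMCleaner: Efficient and certified online unlearning via influence propagation truncation. *ICML*.

## A. From Influence to Unlearning Error

### A.1. Notation and basic lemmas

Put $m=(L+\nu)/2$ and $d=(L-\nu)/2$. Define $\phi\in(0,\pi/2)$ by $\sin\phi=d/m$. Then

$$m\cos\phi=\sqrt{\nu L},\qquad \alpha=\tan^2(\phi/2),\qquad 1-\alpha=\frac{2\cos\phi}{1+\cos\phi}.$$

Let $W(\mu)$ be the closed ball with center $m\mu$ and radius $d\|\mu\|$. Its interior generates the open cone $\Gamma(\mu)$ of vectors at angle less than $\phi$ from $\mu$.

**Lemma A.1 (Possible steps).** The possible one-step changes of a nonzero deviation are exactly

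$$\mu^+=\mu-\eta\big(\psi(x+w)-\psi(x)\big),\qquad x\in\mathbb R^p,\ w\in W(\mu).\tag{2}$$

Each is realized by a quadratic loss with gradients $x+w$ and $x$ at the two iterates.

*Proof.* The gradient difference is $H\mu$, where the averaged Hessian satisfies $\|H-mI\|\le d$. Conversely, given $w\in W(\mu)$, a multiple $X$ of an orthogonal reflection has $X\mu=w-m\mu$ and $\|X\|\le d$. Use the Hessian $mI+X$, and choose the linear term to obtain $x$. ∎

**Lemma A.2 (No decay).** Given two distinct iterates and $\epsilon>0$, some quadratic loss reduces their distance by at most $\epsilon$. Hence $\Delta_n$ is nondecreasing and $\Delta_n\ge\Delta_0=\eta\sup\|\psi\|\ge G$.

*Proof.* We have $\sup_x\langle\hat\mu,\psi(x)-\psi(x+m\mu)\rangle\ge0$, since otherwise $\psi(km\mu)$ would be unbounded in $k$. Apply (2). ∎

**Lemma A.3 (Small influence forces approximate monotonicity).** Suppose $n\ge2$ and $\Delta_n\le GN$ with $N\le n$. Put $\lambda=2\ln n/(\eta\nu n)$. Then $\sup\|\psi\|\le CN$, and every unit $a$ has a vector $\mu_a$ with $0<\|\mu_a\|\le GN$ such that

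$$\langle a,\psi(x+w)-\psi(x)\rangle\ge-\lambda\|w\|\qquad\text{for all }x,\ k\in\mathbb N,\ w\in kW(\mu_a).\tag{3}$$

*Proof.* The first claim follows from Lemma A.2. Start from $\mu_0=Ga$. If the current deviation violates (3) for $k=1$, the violating step multiplies $\langle a,\mu\rangle$ by at least $1+\eta\nu\lambda$, because $\|w\|\ge\nu\|\mu\|$. This cannot happen $n$ times, since $(1+2\ln n/n)^n>n$. For general $k$, split $w$ into $k$ equal parts. ∎

### A.2. Proof of Theorem 5.1

Returning the current parameters gives the upper bound, and Lemma A.2 gives $D_n\ge G$. For the remaining inequality, we construct two instances that look identical to the method.

Choose a deviation $\mu$ at age $\lceil n/2\rceil$ with $D=\|\mu\|\ge\Delta_{\lceil n/2\rceil}/2$. Let $S_i=\sup\{\|\psi(x)\|:\|x\|\le imD\}$, so $S_0=0$. Choose $i\ge1$ maximizing $2^{-i}S_i$ and put $S=S_i$. Then

$$S\ge\min(C,mD),\qquad S_{i-1}\le S/2,\qquad S_{i+1}\le2S.$$

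Take a point of the $i$th ball where $\|\psi\|\ge3S/4$. Walk radially to the $(i-1)$th ball in $\lceil2m/d\rceil$ equal steps. Two consecutive points $x_1,x_2$ satisfy

$$\|x_1-x_2\|\le dD/2,\qquad \|\psi(x_1)-\psi(x_2)\|\ge c_\kappa S.$$

Put $g=x_1+m\mu$, so $\|\psi(g)\|\le2S$. In instance $j\in\{1,2\}$, repeatedly use losses with gradient $g$ at the actual iterate and $x_j$ at the counterfactual iterate.

These losses exist while the current deviation $\mu'$ satisfies $\|\mu'-\mu\|\le dD/(2L)$, since then $g-x_j\in W(\mu')$. Each step moves $\mu'$ by at most $3\eta S$. We can therefore take

$$k=\min\big\{\lfloor n/2\rfloor,\ 1+\lfloor dD/(6\eta LS)\rfloor\big\}$$

such steps. The two counterfactual iterates are then at least $c_\kappa k\eta S$ apart. Since $n\eta m\ge1$, this is at least $c_\kappa D_n$.

Finish both instances with common losses that preserve half of this distance, using Lemma A.2. The logs and the losses $f_0,\dots,f_K$ agree, so the output has the same law on both instances. The triangle inequality completes the proof. ∎

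### A.3. Proof of Corollary 5.5

Let the two targets above differ by $Zu$, where $\|u\|=1$ and $Z\ge c_\kappa D_n$. The common output law gives probability at least $1/2$ to one closed side of their bisecting hyperplane. Certification for the target on the other side gives

$$\tfrac12\le e^\varepsilon\exp\big(-Z^2/(8u^\top\Sigma u)\big)+\tfrac14 .$$

Rearranging proves the bound. For isotropic rules, both instances can be rotated to make $u$ any unit vector. ∎

## B. Isotropic Rules (Theorem 5.2)

### B.1. Upper bound

Take $n$ large enough that $M\ge C$ and $N\ge4/\cos\phi$. Let $\psi_*$ be PlateauClip, and let $\psi_1$ be the isotropic map with profile $\min(h_0,CN)$.

**Step 1: $\psi_1$ expands by at most $1+1/n$.** Put $\sigma=h_0(r)/r$ at $r=\|g\|$. Since $r\sigma'=-(1-\alpha)\sigma(1-\sigma)$, the Jacobian below the cap is

$$J=\sigma\big[(1-\sigma)J_\alpha+\sigma I\big],\qquad J_\alpha=I-(1-\alpha)\hat g\hat g^\top .$$

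Let $w\in W(\mu)$ make angle $\vartheta\le\phi$ with $\mu$. Then

$$(1-\alpha)\langle\hat\mu,\hat g\rangle\langle\hat g,\hat w\rangle\le(1-\alpha)\frac{1+\cos\vartheta}{2}\le\cos\vartheta,$$

so $\langle\mu,J_\alpha w\rangle\ge0$. Also $\|J\|\le\sigma$, and $\langle\mu,w\rangle\ge\|w\|^2/L$ because $w=H\mu$. Hence $\langle\mu,Jw\rangle\ge\|Jw\|^2/L$, which gives $\|\mu-\eta Jw\|\le\|\mu\|$.

Since $h_0(r)\le C(r/M)^\alpha$, the cap is active only for $r\ge Mn$. There $\|J\|\le CN/(Mn)=1/(\eta Ln)$. Integrating along the segment from $x$ to $x+w$ proves the claim.

**Step 2: The plateau is harmless for large deviations.** Define $\bar r$ by $h_0(\bar r)=C$. For $t\ge1$ we have $h_0(tM)\ge Ct^\alpha/2$, so $\bar r\le2^{1/\alpha}M$. Outside radius $\bar r$ we have $\psi_*=\psi_1$. Inside it, $\|\psi_*\|\le C$.

Suppose $\|\mu\|\ge AGN$ and one gradient lies inside radius $\bar r$. Exchanging the runs if necessary, call it $x$. Since $\|w\|\ge AM/\kappa$, a sufficiently large $A=A(\kappa)\ge8/\cos\phi$ ensures

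$$\Big\langle\hat\mu,\frac{x+w}{\|x+w\|}\Big\rangle\ge\frac{\cos\phi}2,\qquad y:=h_*(\|x+w\|)\ge\frac{4C}{\cos\phi}.$$

Thus $\psi_*(x+w)-\psi_*(x)$ has norm at most $2y$, and component at least $y\cos\phi/4$ along $\mu$. Since $\eta y\le GN$,

$$\|\mu^+\|^2\le\|\mu\|^2-\eta y\big(\tfrac12\|\mu\|\cos\phi-4\eta y\big)\le\|\mu\|^2 .$$

**Step 3: Conclusion.** Initially $\|\mu_0\|\le GN$. A deviation below $AGN$ is followed by one below $(A+2)GN$. Any other deviation grows by a factor of at most $1+1/n$. Hence $\Delta_n\le e(A+2)GN$. ∎

### B.2. Lower bound

**Lemma B.1 (Escape speed).** Let $\psi$ be isotropic with $\sup\|\psi\|\le R$. For $\mu\ne0$, put $\ell=\sqrt{\nu L}\,\|\mu\|$ and $r_0=\min(C,\ell)$. Some step increases $\|\mu\|$ by at least $c_\kappa\eta\, r_0(r_0/R)^{1/\alpha-1}$.

*Proof.* Write $\psi(g)=\sigma(\|g\|)g$. Choose $w$ of length $\ell$ at angle $\phi$ from $\mu$, so that $w\in W(\mu)$. Let $u$ be the unit bisector of $\mu$ and $w$, and put $c=\cos(\phi/2)$. As in Lemma A.2,

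$$s:=\sup_x\langle\hat\mu,\psi(x)-\psi(x+w)\rangle\ge0.$$

Define $r_{j+1}=\|r_ju+w\|\ge r_j+c\ell$ and $y_j=\sigma(r_j)+s/(\ell\cos\phi)$. Taking $x=r_ju$ gives

$$y_{j+1}(cr_j+\ell\cos\phi)\ge y_j\,cr_j .$$

Since $y_0\ge1$, we get $y_1\ge r_0/(2\ell)$. For $j\ge1$, the bound $r_j\ge jc\ell$ gives $y_{j+1}\ge y_j/(1+(1-\alpha)/j)$. Hence $\ell y_j\ge r_0j^{\alpha-1}/6$. Using $\sigma(r_j)\le R/r_j$,

$$\frac{\sqrt2R}{j}+\frac{s}{\cos\phi}\ge\frac{r_0}{6}j^{\alpha-1}.$$

At $j=\lceil(17R/r_0)^{1/\alpha}\rceil$, the first term is at most half of the right side. Thus $s\ge c_\kappa r_0(r_0/R)^{1/\alpha-1}$. Some step in (2) gains at least $\eta s/2$. ∎

For a fixed rule, the lemma gives linear growth, and boundedness gives the matching upper bound.

For the uniform bound, Lemma A.2 settles the case $\sup\|\psi\|>Cn^\alpha$. Otherwise take $R=Cn^\alpha$ and start from $\|\mu_0\|=G$. Each step gains at least $c_\kappa G(r_0/C)^{1/\alpha}n^{\alpha-1}$. We reach $r_0=C$ within $O(n^{1-\alpha})$ steps, with a constant depending only on $\kappa$ and $\eta L$. For large $n$, at least $n/2$ steps remain, and together they gain $c_\kappa Gn^\alpha$. ∎

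## C. Arbitrary Rules in High Dimension (Theorem 5.3)

We first prove a growth bound for smooth maps, and then smooth the rule.

### C.1. A growth bound

**Proposition C.1.** Let $0<\phi_1<\phi_2<\pi/2$ with $\cos\phi_1\le0.438$. The following holds for all sufficiently large $p$. Suppose $F:\mathbb R^p\to\mathbb R^p$ is $C^1$ and, for each unit $a$:

1. The vectors $a$ and $DF(y)^\top a$, $y\in\mathbb R^p$, are nonzero and lie in a common circular cone of half-angle $\pi/2-\phi_2$.
2. $\|DF(y)^\top a\|\ge1$ for $\|y\|\le1$.

Then $\sup_{\|y\|\le r}\|F(y)\|\ge r^{\tan^2(\phi_1/2)}/6$ for all $r\ge1$.

We use two published facts.

- Uniformly bounded functions on $SO(p)$ with a common modulus of continuity in the Hilbert–Schmidt metric concentrate at their means as $p\to\infty$ (Gromov and Milman, 1983).
- If $f$ is continuous and $f(\langle a,a'\rangle)$ is a positive semidefinite kernel on spheres of every dimension, then $f$ is a power series with nonnegative summable coefficients (Schoenberg, 1942).

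*Proof.* Suppose there are counterexamples with $p\to\infty$.

**Step 1: A continuous choice of axes.** Let $P$ be $I$ or any $DF(y)^\top$. It turns every vector by at most $\pi/3$. Apply it to $u'\pm\tan(\pi/12)u$, where $u,u'$ are top and bottom right singular vectors. Comparing the angle between these vectors with the angle between their images bounds the condition number by $\tan(5\pi/12)/\tan(\pi/12)<14$. Thus $a\mapsto Pa/\|Pa\|$ is 28-Lipschitz on the sphere.

Let $Y(a)$ be the closed convex hull of these unit vectors. Let $u(a)$ be its point of minimum norm, and put $v(a)=u(a)/\|u(a)\|$. Hypothesis 1 gives $\|u(a)\|\ge\sin\phi_2$, so

$$\langle Pa,v(a)\rangle\ge\sin\phi_2\,\|Pa\|.\tag{4}$$

The optimality conditions for $u(a)$ and $u(a')$ bound $\|u(a)-u(a')\|^2$ by twice the Hausdorff distance between $Y(a)$ and $Y(a')$. Hence $v$ is Hölder continuous with a dimension-free constant. It is also odd.

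**Step 2: A nearly symmetric subspace.** Let $f_p(t)$ be the mean of $\langle v(a),v(a')\rangle$ over unit pairs with inner product $t$. These functions are equicontinuous, so a subsequence converges uniformly. By Schoenberg's theorem, the limit is

$$f(t)=\sum_{j\text{ odd}}c_j^2t^j,\qquad \sum_j c_j^2=1.$$

Fix $k\ge3$. Concentration, applied to a finite net, gives a $k$-dimensional subspace $E$ on whose sphere

$$\langle v(a),v(a')\rangle=f(\langle a,a'\rangle)+o(1)$$

uniformly. The limiting inner products are those of the model $a\mapsto\bigoplus_jc_ja^{\otimes j}$.

**Step 3: A monotone direction.** Put $\vartheta=\phi_1/2$. For orthonormal $x,z\in E$, define

$$a=\cos\vartheta\,x+\sin\vartheta\,z,\qquad w_0=\cos\phi_1(\cos\vartheta\,x-\sin\vartheta\,z).$$

Then $\|a-w_0\|=\sin\phi_1$. Let $B$ be the $L^2$ projection of $v$, on the sphere of $E$, onto linear maps. For fixed $x$, let $A_x$ be the $L^2$ projection of $z\mapsto v(a)$, on the sphere of $E\cap x^\perp$, onto affine maps. Set

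$$w=v(a)-A_x(z)+Bw_0 .$$

Both $A_x(z)$ and $Bw_0$ integrate $v$ against signed measures of mass at most $k$. We may therefore compute $\|w-v(a)\|$ in the model, with uniform error $o(1)$. In the model, this norm is independent of $(x,z)$.

The degree-one part contributes $c_1^2\sin^2\phi_1$ to the squared norm. For $j\ge3$, the linear projection of $a^{\otimes j}$ has squared norm $k\,\mathbb E\langle a,a'\rangle^{j+1}=O(1/k)$.

To compute the affine projection, expand $a^{\otimes j}$ into words in $x$ and $z$. Different words lie in orthogonal subspaces. The projection of a word containing $i$ copies of $z$ has squared norm

$$\mathbb E\langle z,z'\rangle^i+(k-1)\mathbb E\langle z,z'\rangle^{i+1}.$$

This equals $1$ for $i\le1$, and is uniformly $O(1/k)$ otherwise. With $q=\cos^2\vartheta$, we obtain

$$\|w-v(a)\|^2=c_1^2\sin^2\phi_1+\sum_{j\ge3}c_j^2\big(q^j+jq^{j-1}(1-q)\big)+O(k^{-1/2})+o(1).$$

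The bracket is the probability of at most one failure in $j$ trials, so it is at most $q^2(3-2q)$. Since $q\le0.719$, we have $2q^2-7q+4\ge0$, or equivalently

$$q^2(3-2q)\le4q(1-q)=\sin^2\phi_1.$$

Taking $k$ and then $p$ large gives $\|w-v(a)\|\le\sin\phi_2$. By (4), $\langle a,DF(y)w\rangle\ge0$ for all $y$.

**Step 4: Averaging.** Take $y=rBx$. For fixed $x$, the vector $DF(rBx)^\top a$ is affine in $z$. It is therefore orthogonal in $L^2$ to $v(a)-A_x(z)$, and

$$\mathbb E_{x,z}\langle a,DF(rBx)Bw_0\rangle\ge0 .$$

Let $\Pi_E$ be the orthogonal projection onto $E$. Average the map $y\mapsto\Pi_EF(By)$ under conjugation by $O(E)$. The result is isotropic, with a profile $h$ satisfying $h(0)=0$. The last inequality becomes

$$h'(r)\cos^2\vartheta\ge\frac{h(r)}r\sin^2\vartheta .\tag{5}$$

It remains to bound $h(1/2)$. Compare $B$ with the linear map $a\mapsto\sin\phi_2\,a$. By (4) with $P=I$, we get $\mathbb E\|v(a)-Ba\|^2\le\cos^2\phi_2<1/4$. By Step 2, the integrand is constant up to $o(1)$. Hence $\|v(a)-Ba\|\le1/2$ everywhere, and $\|B\|\le2$.

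For $r\le1/2$, hypothesis 2 and (4) now give

$$h'(r)=\mathbb E\langle x,DF(rBx)Bx\rangle\ge\sin\phi_2-\tfrac12\ge\tfrac13 .$$

Thus $h(1/2)\ge1/6$. By (5), $\sup_{\|y\|\le r}\|F(y)\|\ge h(r/2)\ge r^{\tan^2\vartheta}/6$ for $r\ge1$, a contradiction. ∎

### C.2. Smoothing

Inequality (3) controls only finite steps. The following kernel converts it into a bound on derivatives.

**Lemma C.2.** There is a smooth probability density $\zeta$ with integrable derivatives such that, for each $\|w\|\le1$,

$$\partial_w\zeta=\zeta_w(\cdot+w)-\zeta_w$$

for a probability density $\zeta_w\asymp(1+\|x\|)^{-p-1}$. The implied constants depend only on $p$.

*Proof.* Convolve $(1+\|x\|)^{-p-1}$ with a nonzero, nonnegative Schwartz function of compact Fourier support, and normalize. The result $\zeta$ is comparable to $(1+\|x\|)^{-p-1}$.

For small $w$, define $\zeta_w$ by multiplying the Fourier transform of $\zeta$ by $it/(e^{it}-1)$, where $t=\langle w,\xi\rangle$. The identity holds, and $\zeta_w$ is real with integral one.

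Inserting a smooth frequency cutoff shows that $\zeta_w-\zeta=\zeta*k_w$, where $k_w\to0$ in the Schwartz topology as $w\to0$. Therefore $|\zeta_w-\zeta|\le\zeta/2$ for all sufficiently small $w$. Rescale to cover $\|w\|\le1$. ∎

### C.3. Proof of Theorem 5.3

Since $\kappa\ge19$, we have $\cos\phi\le\sqrt{19}/10<0.438$. Choose $\phi_1<\phi_2<\phi$ with $\cos\phi_1\le0.438$ and $\alpha_1:=\tan^2(\phi_1/2)>b$. Fix $p$ large enough for Proposition C.1. Constants below are independent of $n$ and $\psi$.

Suppose $\Delta_n\le GN$, where $N=n^b$. Rescale by putting $\tilde\psi(x)=\psi(CNx)/C$ and $\tilde\mu_a=\mu_a/(CN)$. By Lemma A.3, $\sup\|\tilde\psi\|\le N$, and (3) holds with $\lambda_1=\lambda N=o(1)$. Vectors in $W(\tilde\mu_a)$ have length at most one.

Let $J=D(\zeta*\tilde\psi)$. For $w\in W(\tilde\mu_a)$, Lemma C.2 gives

$$\langle a,J(x)w\rangle+\lambda_1\|w\|=\int\zeta_w(x-y)\rho_w(y)\,dy,\tag{6}$$

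where $\rho_w(y)=\langle a,\tilde\psi(y+w)-\tilde\psi(y)\rangle+\lambda_1\|w\|\ge0$. Thus $J(x)^\top a$ is within distance $\lambda_1$ of the cone dual to $\Gamma(\mu_a)$, whose half-angle is $\pi/2-\phi$.

Next we show that $J$ is nondegenerate. Take $w=m\tilde\mu_a$ and $k=\lceil1/\|w\|\rceil$. For large $n$ and $\|y\|\le\frac12\sin\phi$, both vectors $kw\pm y-a/N$ lie in $kW(\tilde\mu_a)$. Comparing with $\tilde\psi(\pm a/N)=\pm a$ gives

$$\sum_{i=-k}^{k-1}\rho_w(y+iw)\ge\langle a,\tilde\psi(y+kw)-\tilde\psi(y-kw)\rangle\ge1 .$$

Integrating over $y$ yields $\int_{\|y\|\le3}\rho_w\ge c\|w\|$. For $\|x\|\le1$, the right side of (6) is therefore at least $c\|w\|$, and is comparable to its value at $x=0$. Together with the cone constraint, this gives

$$\|J(x)^\top a\|\ge c\max\{1,\|J(0)^\top a\|\}\qquad(\|x\|\le1).\tag{7}$$

In particular, $\|J(0)^{-1}\|=O(1)$. Define

$$F(x)=J(0)^{-1}(\zeta*\tilde\psi)(x)+\lambda_2x,\qquad \lambda_2=\lambda_1\ln n=o(1).$$

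For unit $a'$, put $a=J(0)^{-\top}a'$. Then $DF(x)^\top a'=J(x)^\top a+\lambda_2a'$. Both $J(x)^\top a$ and $a'=J(0)^\top a$ are within $O(\lambda_1)$ of the same dual cone. The sum has axial component at least $c\lambda_2$, so its angle from the axis is at most $\pi/2-\phi+O(1/\ln n)$.

With (7), this shows that a constant multiple of $F$ satisfies both hypotheses of Proposition C.1. Taking $r=n$ gives

$$c\,n^{\alpha_1}\le\sup_{\|x\|\le n}\|F(x)\|=O(N+\lambda_2n)=O(n^b\ln^2n).$$

This is impossible for large $n$. ∎

## D. The Threshold (Theorem 5.4)

The condition $\kappa\le\kappa_p$ is equivalent to $p\sin^2\phi\le1$.

### D.1. Below the threshold

For coordinate-wise clipping, $\mu^+=(I-\eta\Lambda H)\mu$ with $\Lambda$ diagonal and $0\preceq\Lambda\preceq I$. Each row of $H$ satisfies

$$H_{ii}-\sum_{j\ne i}|H_{ij}|\ge m-\sqrt p\,d\ge0 .$$

Since $\eta H_{ii}\le1$, the step is non-expansive in $\ell_\infty$. Finally, $\|\mu_0\|_\infty\le G$. ∎

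### D.2. A Liouville theorem

For $\Psi\in L^\infty(\mathbb R^p;\mathbb R^p)$, call unit vectors $(a,v)$ *aligned* if, for each $w\in\Gamma(v)$,

$$\langle a,\Psi(x+w)-\Psi(x)\rangle\ge0\quad\text{for a.e. }x.\tag{8}$$

Aligned pairs form a closed set.

**Proposition D.1.** Suppose that every unit $a$ belongs to an aligned pair, and that $\langle a,\Psi\rangle$ is not a.e. constant for any unit $a$. Then $p\sin^2\phi\le1$.

*Proof.* Let $\Omega$ be the closed convex hull of the essential range of $\Psi$. It has nonempty interior. Let $\omega$ be its support function.

**Step 1: Rescaling.** Let $\Phi$ be a weak-* limit of $\Psi(t_i\,\cdot)$ with $t_i\to\infty$. It takes values in $\Omega$ and inherits (8). For each aligned pair,

$$\langle a,\Phi\rangle=\omega(a)\quad\text{a.e. on }\Gamma(v).\tag{9}$$

To see this, take a bounded set $Y$ of positive measure on which $\langle a,\Psi\rangle\ge\omega(a)-\epsilon$. For compact $Q\subset\Gamma(v)$ and large $i$, we have $t_iQ-Y\subset\Gamma(v)$. By (8) and Fubini's theorem, the same inequality holds a.e. on $t_iQ$. Pass to the limit and let $\epsilon\to0$.

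**Step 2: $\Omega$ is a polytope.** If $a$ exposes a single point $y$ of $\Omega$, then (9) gives $\Phi=y$ a.e. on $\Gamma(v)$. Distinct exposed points therefore give disjoint congruent open cones, so there are finitely many. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points.

**Step 3: Each edge constrains all aligned pairs.** Let the unit vector $a_0$ expose an edge $[y^-,y^+]$, and put $e=y^+-y^-$. For small $t>0$, the functional $a_0\pm te$ exposes $y^\pm$. Taking limits gives aligned pairs $(a_0,v^\pm)$ with $\Phi=y^\pm$ a.e. on $\Gamma(v^\pm)$.

The open convex set $U=\Gamma(v^+)+\Gamma(v^-)$ contains both cones. By (8) and (9), $\langle a_0,\Phi\rangle=\omega(a_0)$ a.e. on $U$. Thus $\Phi=y^-+\chi e$ on $U$, for a nonconstant scalar function $\chi$.

Since $U$ is connected, some test function $\tau\ge0$ supported in $U$ has $u:=-\int\chi\nabla\tau\ne0$. Scale $\tau$ so that $\|u\|=1$.

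For any aligned $(a,v)$, test (8) for $\Phi$ against $\tau$, with step $tw$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle a,e\rangle\langle u,w\rangle\ge0$ for all $w\in\Gamma(v)$. Hence

$$\operatorname{sign}\langle a,e\rangle\cdot\langle u,v\rangle\ge\sin\phi\qquad\text{whenever }\langle a,e\rangle\ne0.\tag{10}$$

**Step 4: Random signs.** Choose $p$ linearly independent edge directions $e_i$, with corresponding vectors $u_i$. For every $s\in\{\pm1\}^p$, some $a$ has $\operatorname{sign}\langle a,e_i\rangle=s_i$ for all $i$. Summing (10) gives $\|\sum_is_iu_i\|\ge p\sin\phi$. The mean of the squared left side over $s$ is $p$. ∎

### D.3. Above the threshold

Suppose part 2 of Theorem 5.4 fails. For each $j\ge2$, choose $n$ and a rule with $\Delta_n\le GN$, where $N=n^{1/j}\ge j$.

Let $\Omega(r)$ be the closed convex hull of $\{\pm\psi(x):\|x\|\le r\}$. For $r\ge C$, it lies between the balls of radii $C$ and $CN$. Its volume can therefore double at most $p\log_2N$ times. Hence some $r=CNj^i$ with $1\le i\le1+p\log_2N$ satisfies

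$$\operatorname{vol}\Omega(jr)\le2\operatorname{vol}\Omega(r).$$

As $j\to\infty$, we have $r\le CN^{2+p\log_2j}=Cn^{o(1)}$, so $\lambda r\to0$.

Let $\mathbb B$ be the closed unit ball. John's theorem gives a linear map $T$ with $\mathbb B\subseteq T\Omega(r)\subseteq\sqrt p\,\mathbb B$. In particular, $\|T\|\le\sqrt p/C$. The convex set $T\Omega(jr)$ contains $\mathbb B$ and has bounded volume, so its radius is bounded in terms of $p$.

Define $\Psi_j(x)=T\psi(rx)$ for $\|x\|\le j$, and zero elsewhere. These maps are uniformly bounded. Let $\Psi$ be a subsequential weak-* limit.

Fix a unit $a$, and apply Lemma A.3 in the direction of $T^\top a$. This gives $\mu^{(j)}$ with $\|\mu^{(j)}\|/r\le\eta/j$. Along a further subsequence, its direction converges to some $v$.

Integer multiples of $\mu^{(j)}/r$ approximate every positive multiple of $v$. Each compact subset of $\Gamma(v)$ therefore lies in $\bigcup_kkW(\mu^{(j)}/r)$ for large $j$. By (3),

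$$\langle a,\Psi_j(x+w)-\Psi_j(x)\rangle\ge-o(1),\tag{11}$$

locally uniformly in $x\in\mathbb R^p$ and $w\in\Gamma(v)$. Thus $(a,v)$ is aligned for $\Psi$.

Finally, $\Psi_j(0)=0$ and $\sup_{\mathbb B}|\langle a,\Psi_j\rangle|\ge1$. Choose a closed ball $Q$ with $Q+\mathbb B\subset\Gamma(v)$. By (11), the averages of $\langle a,\Psi_j\rangle$ over $Q$ and $-Q$ differ by at least $1-o(1)$. Hence $\langle a,\Psi\rangle$ is nonconstant.

Proposition D.1 now gives $\kappa\le\kappa_p$, a contradiction. ∎

## E. Limitations and Future Work

First, the lower bounds use adversarially ordered batches with large gradients. A certificate valid for every dataset must cover them, but they need not describe typical training.

Second, the rules are deterministic, memoryless, and use one gradient per step. Randomized or stateful optimizers, and decoupled weight decay, are not covered. Neither are unlearning methods that read batches beyond the window, such as full replay.

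Third, the exact exponent for arbitrary rules remains open in fixed dimension above the threshold, and in high dimension when $\kappa<19$. The dimension $p_0$ in Theorem 5.3 and the exponent in Theorem 5.4 come from compactness and are not explicit.

Finally, we analyze only the influence of PlateauClip. We make no claim about its training performance.
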